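# A Slepian–Wolf Theorem for Convex Multitask Learning and its Application to the Sparse Overlapping Sets Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse overlapping sets lasso (SOSlasso) of Rao, Cox, Nowak and Rogers is designed for tasks that use similar rather than identical features. We ask what such similarity is worth in measurements per task. For independent Gaussian designs, a fixed number of tasks and very sparse signals, we answer with exact leading constants. Under an arbitrary joint law for the features that the tasks choose, the sample sizes at which some convex penalty recovers all tasks form twice the Slepian–Wolf region of that law. An explicit norm attains this region, and outside it every convex penalty fails on almost all signals. We also find the exact threshold of the SOSlasso and its optimal tuning. With $T$ equally strong tasks, its excess over an oracle that knows the active groups decays like $1/\sqrt T$. A small change to the penalty gives the optimal decay $1/T$.

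## 1 Introduction

In a multi-subject fMRI study, a voxel that is informative in one brain indicates a neighborhood in the others. Rao, Cox, Nowak and Rogers [1] introduced the SOSlasso to exploit this. Their error bound assumes restricted strong convexity of a block diagonal design, so it does not say how many scans each subject needs. How much is saved by enrolling another, imperfectly aligned, subject? Can scans of one subject replace scans of another? Does the SOSlasso collect all of the available saving?

In this paper, we answer these questions for exact recovery from Gaussian measurements. The main result covers every convex penalty and every notion of similarity that can be expressed as a joint law of feature locations.

### 1.1 Similarity and Entropy

Suppose each of $T$ tasks uses one feature in each of $k$ regions. Within a region, the chosen features $I=(I_1,\dots,I_T)$ have an arbitrary joint law. Task $t$ receives $n_t$ measurements. We show that, to first order, recovery by a convex penalty is possible exactly when

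$$\sum_{t\in A}n_t\ \ge\ 2k\,H(I_A\mid I_{A^c})\qquad\text{for every set of tasks }A, \tag{1}$$

where $H$ is Shannon entropy in nats. Apart from the factor 2, these are the Slepian–Wolf inequalities [8] for compressing the supports separately and decoding them jointly.

Past work on sparsity within and across groups determines sample sizes up to constants at best, and for a single dense design [2, 3]. Exact multitask constants are known for support recovery by particular penalties when shared features coincide exactly [4, 5, 6, 7]. Baron et al. [9] introduced the Slepian–Wolf analogy in compressed sensing; their general region counts dimensions and uses exhaustive decoding. The phase transition of [10] and the lower bounds over convex penalties in [11] concern one dense design. To our knowledge, neither (1) nor the threshold of the SOSlasso was previously known.

We borrow several tools. Our norm is a relaxation of a combinatorial penalty in the sense of Obozinski and Bach [12], with code lengths as costs, as in [13]. The reverse Huber function is due to Owen [14]. Block versions of Gordon's inequality [15] appear in [16, 17], and its use for converses follows [18].

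### 1.2 Application to the SOSlasso

Consider equally strong tasks with $p$ features, $k$ active groups of size $B$, and $n$ measurements each. Put $n_{\rm lasso}=2k\log(p/k)$ and $n_{\rm oracle}=2k\log B$. These are the thresholds of the lasso without and with knowledge of the active groups. We obtain

$$\text{best SOSlasso:}\quad \sqrt n=\sqrt{n_{\rm oracle}}+\frac{\sqrt{n_{\rm lasso}}-\sqrt{n_{\rm oracle}}}{\sqrt T}, \tag{2}$$

$$\text{best convex penalty:}\quad n=n_{\rm oracle}+\frac{n_{\rm lasso}-n_{\rm oracle}}{T}. \tag{3}$$

### 1.3 Organization

Section 2 sets up the model and the norm. Section 3 proves (1), and Section 4 specializes to overlapping groups. Section 5 works out examples. Two auxiliary proofs are in the Appendix.

## 2 Multitask Recovery with Similar Features

Fix $T\ge2$. The $p=km$ features are divided into $k$ regions, each identified with $[m]$. Put $L=\log m$ and $\ell=\sqrt L$.

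Let $P$ be a law on $[m]^T$. Independently for each region $j$, draw a tuple $(I_{j1},\dots,I_{jT})\sim P$ and uniform signs $s_{jt}$. In region $j$, the vector $x_t^\star\in\mathbb R^p$ equals $s_{jt}a_{jt}$ at the *true feature* $I_{jt}$ and is zero elsewhere. The magnitudes $a_{jt}>0$ are arbitrary and deterministic.

We observe $y_t=\Phi_tx_t^\star$, where the $\Phi_t\in\mathbb R^{n_t\times p}$ have independent $N(0,1)$ entries. Let $\Phi$ be the block diagonal matrix with these blocks. A convex function $f:\mathbb R^{Tp}\to(-\infty,\infty]$ *recovers* $x^\star$ if $x^\star$ is the unique solution of

$$\min_x f(x)\quad\text{s.t.}\quad \Phi_tx_t=y_t\ \text{ for all }t. \tag{4}$$

The penalty may depend on $P$, the magnitudes and the $n_t$, but not on the random quantities.

We let $k,m\to\infty$ at any relative rate, and both $P$ and the magnitudes may vary with them. We assume $1\le n_t\le C_0kL$ for an arbitrary constant $C_0$. "With high probability" (w.h.p.) means with probability tending to one.

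Throughout, $g=(g_1,\dots,g_T)$ is standard Gaussian in $\mathbb R^{Tp}$, and $x^{(j)}\in\mathbb R^{T\times m}$ is the part of $x$ in region $j$. We write $w(A)=\sum_{t\in A}w_t$. For task weights $\gamma_t>0$, let $\gamma x=(\gamma_tx_t)_t$. Since $\Phi$ is block diagonal, $x\mapsto f(\gamma x)$ recovers $x^\star$ exactly when $f$ recovers $\gamma x^\star$.

For a tuple $i$ in the support of $P$ and $A\subset[T]$, define the code lengths

$$F_i(A)=\log\frac1{P(I_A=i_A)},\qquad F_i^+(A)=F_i(A)+\ell\sum_{r=0}^{|A|-1}(T-r).$$

Let $\mathcal K$ consist of the arrays $u\in\mathbb R^{T\times m}$ with $\|u\|_\infty^2\le(T+2)L$ and

$$\sum_{t\in A}u_{t,i_t}^2\le F_i^+(A)\qquad\text{for all } i\in\operatorname{supp}P,\ A\subset[T]. \tag{5}$$

Our regularizer is the norm

$$f_P(x)=\sum_{j=1}^k\max_{u\in\mathcal K}\langle u,x^{(j)}\rangle .$$

For fixed $T$, it makes (4) a second order cone program of polynomial size.

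## 3 Sample Sizes for General Notions of Similarity

We first replace the design by a Gaussian vector.

**Lemma 3.1.** *There is $\delta(r)\to0$ as $r\to\infty$, depending only on $T$, with the following properties.*

*(a) Let $\mathcal C$ be a closed cone. Suppose that with probability $\pi$ there is a vector $U$ with $\langle U,\Delta\rangle\le0$ on $\mathcal C$ and $\|g_t-U_t\|\le\sqrt{n_t}-3r$ for all $t$. Then, with probability at least $\pi-\delta(r)$,*

$$\sum_t\|\Phi_t\Delta_t\|\ge r\sum_t\|\Delta_t\|\qquad\text{for all }\Delta\in\mathcal C. \tag{6}$$

*(b) Let $\mathcal D$ be closed and convex. Suppose that with probability $\pi$ some $\Delta\in\mathcal D$ satisfies $\langle g_t,\Delta_t\rangle\ge(\sqrt{n_t}+2r)\|\Delta_t\|$ for all $t$. Then $\mathcal D$ meets $\ker\Phi$ with probability at least $\pi-\delta(r)$.*

The proof is in the Appendix. For a fixed $\eta>0$, write $\tau^2=2(1+\eta)$ and $\tilde g=g/\tau$.

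**Lemma 3.2.** *Fix $x^\star$, and let $f(x)=\sum_jf_j(x^{(j)})$ be a sum of norms. Suppose numbers $u_{jt}$ have the following property for each $j$: with probability at least $1/2$, the array equal to $u_{jt}$ at the true features and to $\tilde g$ elsewhere is a subgradient of $f_j$ at $x^{\star(j)}$. If, for a fixed $c>0$ and all $t$,*

$$n_t\ge\tau^2\sum_ju_{jt}^2+ckL,$$

*then $f$ recovers $x^\star$ w.h.p.*

**Proof.** Let $Q_j$ be the closed set of off-support entries that complete $(u_{jt})_t$ to a subgradient. The set $\tau Q_j$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry, the expected squared distance to it is at most 1.

Choosing nearest points in all regions gives $U\in\tau\,\partial f(x^\star)$ with

$$\|g_t-U_t\|\le\tau\Big(\sum_ju_{jt}^2\Big)^{1/2}+O_P(\sqrt k).$$

Since $n_t\le C_0kL$, Lemma 3.1(a) applies to the closed descent cone of $f$ at $x^\star$, with $r$ a small multiple of $\sqrt{kL}$. By (6), this cone meets $\ker\Phi$ only at zero. ∎

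Call a tuple $i$ *regular* if $F_i^+$ is submodular and $F_i([T])\le(T+1)L$. The next lemma is also proved in the Appendix.

**Lemma 3.3.** *Uniformly in $P$, a tuple $I\sim P$ is regular w.h.p., and $\mathbb E[F_I^+(A)\mathbf 1\{I\text{ regular}\}]=H(I_A)+o(L)$.*

Let $F$ be submodular on the subsets of a finite set $R$, with $F(\emptyset)=0$. A *base* is a vector $w$ with $w(A)\le F(A)$ for all $A$ and $w(R)=F(R)$. A set $A$ is *tight* if $w(A)=F(A)$. We use three standard facts [19].

- **(S1)** A base maximizes $\langle c,w\rangle$ among bases if and only if every set $\{t:c_t\ge z\}$ is tight.
- **(S2)** For $\pi_j>0$, the bases of $\sum_j\pi_jF_j$ are the sums $\sum_j\pi_jw_j$ with $w_j$ a base of $F_j$.
- **(S3)** If $\nu(A)\le F(A)$ for all $A$, then $\nu$ lies coordinatewise below a base. If $\nu(A)\ge F(R)-F(R\setminus A)$ for all $A$, then $\nu$ lies above a base.

A base divides the code length of a region among the tasks. The following lemma realizes any overall division with one set of task weights, whatever the magnitudes.

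**Lemma 3.4.** *Take finitely many strictly increasing submodular functions $F_j$ on $R$, vectors $a_j\in(0,\infty)^R$ and numbers $\pi_j>0$. Let $\nu$ be a base of $\sum_j\pi_jF_j$. There are weights $\gamma_t>0$ and positive bases $w_j$ of $F_j$, with $\sum_j\pi_jw_j=\nu$, such that every superlevel set of*

$$t\mapsto c_{jt}:=\gamma_ta_{jt}/\sqrt{w_{jt}}$$

*is tight for $w_j$. Moreover, if $\sum_{t\in A}u_t^2\le F_j(A)$ for all $A$, then*

$$\sum_t\gamma_ta_{jt}|u_t|\le\sum_t\gamma_ta_{jt}\sqrt{w_{jt}}. \tag{7}$$

**Proof.** By (S2), the families of bases with $\sum_j\pi_jw_j=\nu$ form a nonempty polytope. Their coordinates are positive, because $w_{jt}\ge F_j(R)-F_j(R\setminus\{t\})$. Over this polytope, minimize

$$\sum_j\pi_j\sum_tw_{jt}\big(\log(w_{jt}/a_{jt}^2)-1\big).$$

The constraints are linear, so the coupling equations have Lagrange multipliers, which we write as $\log\gamma_t^2$. The optimality conditions say that $w_j$ maximizes, among bases of $F_j$, the linear function with coefficients $\log c_{jt}^2$. Now (S1) gives tightness.

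Integrating over the superlevel sets gives $\sum_tc_{jt}u_t^2\le\sum_tc_{jt}w_{jt}$. Since $\gamma_ta_{jt}=c_{jt}\sqrt{w_{jt}}$, Cauchy–Schwarz yields (7). ∎

**Theorem 3.5.** *Fix $\varepsilon>0$.*

*(a) Suppose $n(A)\ge2kH(I_A\mid I_{A^c})+\varepsilon kL$ for every nonempty $A$. Then there are deterministic weights $\gamma$ such that $f_P(\gamma\,\cdot)$ recovers $x^\star$ w.h.p.*

*(b) Suppose $n(A)\le2kH(I_A\mid I_{A^c})-\varepsilon kL$ for some $A$. Then the probability that $f$ recovers $x^\star$ tends to zero, uniformly over all convex $f$.*

**Proof of (a).** Let $\bar F=k\sum_{i\text{ regular}}P(i)F_i^+$. By Lemma 3.3, $\bar F(A)=kH(I_A)+o(kL)$. Hence, by (S3), $\bar F$ eventually has a base $\nu$ with

$$\nu_t\le n_t/2-\varepsilon kL/(4T).$$

Apply Lemma 3.4 to the pairs $(F_i^+,a_j)$, indexed by regular $i$ and $j\in[k]$, with weights $P(i)$. This produces $\gamma$. We show that $f_P$ recovers $\gamma x^\star$.

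Consider a region $j$ with true tuple $i$. Choose $u\in\mathcal K$ maximizing the inner product with $\gamma x^{\star(j)}$. We may take $u$ to vanish off the true features, and we denote its values there by $u_{jt}$. If $i$ is regular, (7) lets us take $u_{jt}=s_{jt}\sqrt{w_t}$, where $w$ is the base assigned to $(i,j)$.

The $u_{jt}^2$ are independent across regions and bounded by $(T+2)L$. Chebyshev's inequality gives $\sum_ju_{jt}^2\le\nu_t+o_P(kL)$. With $\eta=\varepsilon/(8TC_0)$, the sample size condition of Lemma 3.2 therefore holds w.h.p.

It remains to check that filling the other entries with $\tilde g$ keeps the array in $\mathcal K$. The filled array is then a subgradient. Consider constraint (5) for a tuple $i'$ and a set $A$. Split $A$ into $A_1$, where $i'$ agrees with $i$, and its remainder $A_2$. The entries in $A_1$ contribute at most $F_i^+(A_1)=F_{i'}^+(A_1)$. For nonempty $A_2$, it therefore suffices that

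$$\sum_{t\in A_2}\tilde g_{t,i'_t}^2\le\ell+\log\frac1{P(I_{A_2}=i'_{A_2}\mid I_{A_1}=i_{A_1})}.$$

Each entry satisfies $\mathbb Ee^{\tilde g_{ti}^2}=(1+1/\eta)^{1/2}$. By Markov's inequality, the display fails with probability at most $(1+1/\eta)^{T/2}e^{-\ell}$ times the conditional probability appearing in it. Summing over $i'_{A_2}$ and the at most $3^T$ pairs $(A_1,A_2)$ gives $o(1)$.

The bound on $\|u\|_\infty$ also holds w.h.p., by a union bound. Neither estimate uses regularity, so Lemma 3.2 applies. ∎

**Proof of (b).** We construct a direction for Lemma 3.1(b) from other signals whose penalty is at most $f(x^\star)$.

*Step 1: most regions have many such competitors.* The *type* of a tuple $i$ is the list $(\lfloor F_i(A)\rfloor)_{A\subset[T]}$. Regular tuples have $L^{O(1)}$ types.

Given $j$ and $A$, form $x'$ from $x^\star$ by resampling, in region $j$, the locations and signs of the tasks in $A$ from their conditional law given everything else. Let $\mathcal E_{j,A}$ be the event that the tuple keeps its type and $f(x')\le f(x^\star)$. Call region $j$ *usable* if its tuple is regular and

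$$\Pr(\mathcal E_{j,A}\mid x^\star)\ge e^{-\ell}\quad\text{for all }A. \tag{8}$$

Fix $A$ and a type, and condition on everything that is not resampled. Among the configurations of this type that violate the inequality in (8), take one with the largest value of $f$. All the violating configurations belong to its event $\mathcal E_{j,A}$. Their total conditional probability is therefore less than $e^{-\ell}$. Summing over types and $A$ shows that each region is usable with probability $1-o(1)$.

Write $F_j,F_j^+$ for the code lengths of the true tuple in region $j$, and let $\bar F=\sum_{j\text{ usable}}F_j^+$. Lemma 3.3 and the inequalities of Chebyshev and Markov give $\bar F(A)=kH(I_A)+o(kL)$ w.h.p. Fix such an $x^\star$.

*Step 2: divide the code lengths.* Put

$$\nu^0_t=n_t/2+\varepsilon kL/(4T),\qquad \rho(A)=\bar F([T])-\bar F(A^c).$$

By hypothesis, $\rho(A)-\nu^0(A)$ has a positive maximum, attained at a nonempty set $R$. Comparing $R$ with $R\setminus D$ gives

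$$\nu^0(D)\le\bar F(D\cup R^c)-\bar F(R^c)\qquad(D\subset R).$$

By (S3), the submodular function on the right has a base $\nu\ge\nu^0$ on $R$. Apply Lemma 3.4 to the functions $D\mapsto F_j^+(D\cup R^c)-F_j^+(R^c)$ of the usable regions, with $\pi_j=1$. We obtain weights $\gamma$ and numbers $w_{jt}=O(L)$ with $\sum_jw_{jt}=\nu_t$.

Fix a usable region, drop its index, and let $i$ be its tuple. For $z>0$ set

$$A_z=\{t\in R:\ \sqrt{w_t}/(\gamma_ta_t)>z\}.$$

There are at most $T$ distinct nonempty sets of this form. Let $A$ be one of them. Since $R\setminus A$ is tight,

$$w(D)\le F^+(D\cup A^c)-F^+(A^c)\le F(D\cup A^c)-F(A^c)+T^2\ell\qquad(D\subset A).$$

Let $\mu$ be the law of $x'$ given $\mathcal E_{j,A}$. Write $i'_t,s'_t$ for the locations and signs of $x'$ in this region. By (8) and preservation of type, each possible value of $i'_D$ has $\mu$-probability at most

$$\exp\big(\ell+1-F(D\cup A^c)+F(A^c)\big)\le\exp\big(-w(D)+(T^2+2)\ell\big). \tag{9}$$

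*Step 3: select competitors that correlate with $g$.* Call $t$ *heavy* if $w_t>L^{3/4}$. For heavy $t$, put

$$\lambda_t=\sqrt{2(w_t-L^{3/4})},\qquad q_t=\Pr(N(0,1)\ge\lambda_t).$$

The Gaussian lower tail bound gives $1/q_t\le\exp(w_t-L^{3/4}/2)$ for large $L$. Define

$$W(x')=\prod_{t\in A\text{ heavy}}\frac{\mathbf 1\{s'_tg_{t,i'_t}\ge\lambda_t\}}{q_t},\qquad Z=\mathbb E_\mu W,\qquad v_t=\frac{\mathbb E_\mu[Ws'_te_{i'_t}]}Z,$$

where $e_i$ denotes a coordinate vector.

Suppose two competitors have the same location for exactly the set $D$ of heavy tasks in $A$. Then $\mathbb E_g[W(x')W(x'')]\le\prod_{t\in D}q_t^{-1}$. By (9), pairs with $D\ne\emptyset$ contribute at most

$$\xi:=2^T\exp\big((T^2+2)\ell-L^{3/4}/2\big)=o(1)$$

to $\mathbb E_gZ^2$. Consequently $\mathbb E_gZ=1$, $\operatorname{Var}Z\le\xi$, and $\mathbb E_g\|Zv_t\|^2\le\xi$ for heavy $t\in A$.

Call the region *good* if both of the following hold.

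- For each nonempty $A=A_z$, we have $Z\ge1/2$ and $\|v_t\|\le\xi^{1/4}$ for heavy $t\in A$.
- The entries of $g$ have magnitude at most $L^{1/4}$ at the true features and at most $2\sqrt L$ throughout the region.

A usable region is good with probability $1-o(1)$, uniformly.

*Step 4: combine the competitors.* In a good region, let $M_A=\mathbb E_\mu[W(x'-x^\star)]/Z$, let $M_\emptyset=0$, and put $\Delta^{(j)}=\int_0^\infty M_{A_z}\,dz$. For $t\in R$,

$$\gamma_t\Delta_t^{(j)}=\sqrt{w_t}\,(\bar v_t-s_te_{i_t}),$$

where $\bar v_t$ is a convex combination of the vectors $v_t$.

For heavy $t$, we have $\langle g_t,\bar v_t\rangle\ge\lambda_t$ and $\|\bar v_t\|=o(1)$. For the other $t$, we have $\sqrt{w_t}\le L^{3/8}$ and $\|\bar v_t\|_1\le1$. In both cases,

$$\gamma_t\langle g_t,\Delta_t^{(j)}\rangle\ge\sqrt2\,w_t-o(L),\qquad\gamma_t^2\|\Delta_t^{(j)}\|^2\le w_t+o(L).$$

Let $\Delta$ be the sum over good regions. The regions are disjoint, and only $o_P(k)$ usable regions are omitted. Thus, for $t\in R$,

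$$\gamma_t\langle g_t,\Delta_t\rangle\ge\sqrt2\,\nu_t-o_P(kL),\qquad\gamma_t^2\|\Delta_t\|^2\le\nu_t+o(kL).$$

Also $\Delta_t=0$ for $t\notin R$. Since $2\nu_t\ge n_t+\varepsilon kL/(2T)$, w.h.p. $\Delta$ is nonzero and satisfies the inequalities of Lemma 3.1(b), with $r$ a small multiple of $\sqrt{kL}$.

A positive multiple of $\Delta$ lies in

$$\mathcal D=\operatorname{conv}\{x'-x^\star:\ x'\ne x^\star\text{ a possible signal},\ f(x')\le f(x^\star)\}.$$

All possible signals have the same Euclidean norm, so $0\notin\mathcal D$. By Lemma 3.1(b), w.h.p. there is $\Delta'\in\mathcal D\cap\ker\Phi$. Convexity gives $f(x^\star+\Delta')\le f(x^\star)$, so recovery fails. ∎

The positive result is stable under noise. Suppose the noise in task $t$ has norm at most $\sigma_t$, and relax the constraints to $\|y_t-\Phi_tx_t\|\le\sigma_t$. Then (6) gives, w.h.p.,

$$\sum_t\gamma_t\|\hat x_t-x_t^\star\|=O\Big((kL)^{-1/2}\sum_t\gamma_t\sigma_t\Big).$$

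## 4 Exact Thresholds with Sparse Overlapping Sets

Now let each region be covered by the same family of possibly overlapping groups of size $B$. Put $b=\log B$, and assume $b/L\to\beta\in(0,1)$.

Let $N(G)$ be the union of the groups that meet $G$. For a constant $K$, assume that $|N(G)|\le KB$, and that the numbers of groups containing any two features differ by a factor of at most $K$. Windows shifted by a fixed fraction of their side, as in [1], satisfy these conditions.

Each region has one uniformly chosen active group $G^\star$. The tasks choose their features independently and uniformly from it. Then $H(I_t)=L-O(1)$. Given at least one other task's feature, the entropy of $I_t$ lies between $b$ and $b+\log K$. Hence

$$H(I_A)=F_\circ(A)+O(1),\qquad F_\circ(A):=(L-b)\mathbf 1\{A\ne\emptyset\}+b|A|,$$

and (1) becomes

$$n_t\ge2kb\ \text{ for all }t,\qquad\sum_tn_t\ge2k(Tb+L-b). \tag{10}$$

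The SOSlasso penalty [1], with all group weights equal to $\alpha>0$, is

$$h_\alpha(x)=\inf\Big\{\sum_G\big(\alpha\|v_G\|_2+\|v_G\|_1\big):\ \sum_Gv_G=x\Big\},$$

where $v_G$ is supported on the features of $G$, across all tasks. We compare it with

$$h_\circ(x)=\max\Big\{\langle u,x\rangle:\ \sum_t\sum_{i\in G}(u_{ti}^2-b)_+\le L-b\ \text{ for all }G\Big\}.$$

The dual ball of the SOSlasso thresholds each entry and then squares it. The dual ball of $h_\circ$ performs these operations in the opposite order.

By Lagrange duality, $h_\circ$ is an infimum over the same decompositions, with group cost $\inf_{\zeta>0}\{(L-b)\zeta/2+\sum_{t,i}\psi_\zeta(v_{ti})\}$. Here $\psi_\zeta$ is the reverse Huber function: it equals $\sqrt b\,|v|$ for $|v|\le\zeta\sqrt b$ and $(v^2/\zeta+b\zeta)/2$ otherwise. The covariate duplication used in [1] therefore still applies.

**Lemma 4.1.** *In any one region, the following hold w.h.p.*

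*(i) $\tilde g_{ti}^2\le b$ for all $t$ and all $i\in N(G^\star)$.*

*(ii) $\sum_t\sum_{i\in G}(\tilde g_{ti}^2-b)_+\le L-b$ for every group $G$.*

**Proof.** Statement (i) fails with probability at most $TKBe^{-(1+\eta)b}=o(1)$.

For (ii), take a maximal disjoint family of groups. It has at most $e^{L-b}$ members, and every group lies in $N(G')$ for some member $G'$. With $\lambda=1+\eta/2$,

$$\mathbb Ee^{\lambda(\tilde g_{ti}^2-b)_+}\le1+e^{-\lambda b}\,\mathbb Ee^{\lambda\tilde g_{ti}^2}\le1+C_\eta/B.$$

The sum over $[T]\times N(G')$ therefore has exponential moment at most $e^{C_\eta TK}$. A union bound gives failure probability $O(e^{-\eta(L-b)/2})$. ∎

**Theorem 4.2.** *Let $\theta_{jt}=a_{jt}/(\sum_{t'}a_{jt'}^2)^{1/2}$, and define*

$$N_t(\alpha)=2\max\Big\{b,\frac L{(1+\alpha)^2}\Big\}\sum_{j=1}^k(1+\alpha\theta_{jt})^2 .$$

*Fix $\varepsilon\in(0,1)$, and let $\alpha$ vary arbitrarily with the dimensions.*

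*(a) If $n_t\ge(1+\varepsilon)N_t(\alpha)$ for all $t$, the SOSlasso recovers $x^\star$ w.h.p.*

*(b) If $n_t\le(1-\varepsilon)N_t(\alpha)$ for some $t$, it fails w.h.p.*

*(c) For every $T$ and all magnitudes, the $N_t$ are simultaneously minimized at*

$$\alpha^\star=\sqrt{\frac{\log(p/k)}{\log B}}-1 .$$

**Proof.** Put $\kappa=\max\{\sqrt b,\sqrt L/(1+\alpha)\}$. By the triangle inequality, using only the active groups is an optimal decomposition of $x^\star$. Thus $h_\alpha(x^\star)=\sum_j(\|a_j\|_1+\alpha\|a_j\|_2)$.

(a) In region $j$, let $u$ equal $u_{jt}=\kappa s_{jt}(1+\alpha\theta_{jt})$ at the true features and $\tilde g$ elsewhere. Its inner product with $x^{\star(j)}$ is $\kappa h_\alpha(x^{\star(j)})$. It is therefore a subgradient of $\kappa h_\alpha$ in this region provided that

$$\sum_t\sum_{i\in G}(|u_{ti}|-\kappa)_+^2\le\alpha^2\kappa^2\qquad\text{for all }G. \tag{11}$$

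Work on the event of Lemma 4.1. A group containing a true feature lies in $N(G^\star)$. By (i), only true features contribute to its sum, and (11) follows from $\sum_t\theta_{jt}^2=1$.

For the other groups, we use that, for $0\le v\le\sqrt L$,

$$\frac{(v-\kappa)_+^2}{\alpha^2\kappa^2}\le\frac{(v-\sqrt b)_+^2}{(\sqrt L-\sqrt b)^2}\le\frac{(v^2-b)_+}{L-b}.$$

The first inequality holds because $(v-\kappa)_+$ is convex, vanishes on $[0,\sqrt b]$, and is at most $\alpha\kappa$ at $\sqrt L$. The second holds because $(v-\sqrt b)/(v+\sqrt b)$ is increasing. Statement (ii) gives $|\tilde g_{ti}|\le\sqrt L$, and then (11).

Finally, $2\sum_ju_{jt}^2=N_t\ge2kb$. Apply Lemma 3.2 with $\eta=\varepsilon/2$.

(b) We perturb only the deficient task $t$. Let $S^2=\sum_j(1+\alpha\theta_{jt})^2$, so that $N_t=2\kappa^2S^2$. Let $e$ be the unit vector with entries $s_{jt}(1+\alpha\theta_{jt})/S$ at the true features of this task.

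If $\kappa=\sqrt b$, let the *pool* be the task's off-support features in the active groups, and put $c=1$. Otherwise, let the pool be all its off-support features, and put $c=1+\alpha$. In either case, adding mass in the pool increases $h_\alpha$ at rate at most $c$. In the first case this holds because the group norms change only to second order.

For a small fixed $\eta>0$, let $J$ be the set of pool features with

$$g_{ti}\ge\lambda:=(1-\eta)\sqrt2\,\kappa c .$$

In the two cases, $\kappa^2c^2$ equals $b$ and $L$ respectively. The pool has $k(B-1)$ and $k(m-1)$ features respectively. Hence $|J|/k\to\infty$ in probability. Set

$$\Delta_t=-e+\frac z{|J|}\mathbf 1_J,\qquad z=\frac{\sqrt{n_t}+\eta\sqrt{kb}}\lambda=O(\sqrt k).$$

For sufficiently small $\eta$, the directional derivative satisfies

$$h_\alpha'(x^\star;\Delta)\le-S+cz\le-S+S\,\frac{\sqrt{1-\varepsilon}+\eta}{1-\eta}<0 .$$

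Moreover, $\|\Delta_t\|=1+o_P(1)$ and $\langle g_t,\Delta_t\rangle\ge\sqrt{n_t}+\eta\sqrt{kb}-O_P(1)$. Apply Lemma 3.1(b) to $\mathcal D=\{\Delta:h_\alpha'(x^\star;\Delta)\le-1\}$, with $r=\eta\sqrt{kb}/4$. It yields a strict descent direction in $\ker\Phi$.

(c) For $0\le\theta\le1$, the quantity $\kappa(1+\alpha\theta)$ is nonincreasing in $\alpha$ up to $\alpha^\star$ and nondecreasing afterwards. ∎

**Theorem 4.3.** *Suppose the inequalities (10) hold with slack $\varepsilon kL$. Then there are weights $\gamma$ such that $h_\circ(\gamma\,\cdot)$ recovers $x^\star$ w.h.p. If all magnitudes are equal and all $n_t$ are equal, one may take $\gamma_t=1$.*

**Proof.** By (S3), $kF_\circ$ has a base $\nu$ with $\nu_t\le n_t/2-\varepsilon kL/(2T)$. Apply Lemma 3.4 with $F_j=F_\circ$ and $\pi_j=1$. Every base of $F_\circ$ satisfies $w_{jt}\ge b$ and $\sum_t(w_{jt}-b)=L-b$.

Put $u_{jt}=s_{jt}\sqrt{w_{jt}}$ at the true features and $\tilde g$ elsewhere. On the event of Lemma 4.1, this array satisfies the constraints defining $h_\circ$: use (i) for groups containing a true feature and (ii) for the rest.

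Every array satisfying those constraints obeys $\sum_{t\in A}u_{t,I_{jt}}^2\le F_\circ(A)$. By (7), our array is therefore a subgradient at $\gamma x^{\star(j)}$. Lemma 3.2 with small $\eta$ completes the proof. In the symmetric case, $w_{jt}=b+(L-b)/T$ and $\gamma_t=1$ satisfy the conclusion of Lemma 3.4 directly. ∎

By Theorem 3.5(b), no convex penalty improves on this to first order. When the groups are disjoint, both $h_\alpha$ and $h_\circ$ are invariant under permutations of the groups. Theorems 4.2 and 4.3 then hold for any choice of $k$ active groups, with no reference to regions.

## 5 Examples and Results

### 5.1 The Value of an Additional Subject

For equal magnitudes, $\theta_{jt}=1/\sqrt T$. Theorem 4.2 then gives (2), and (10) gives (3). The difference between the two sample sizes is

$$4k\sqrt b\,(\sqrt L-\sqrt b)\Big(\frac1{\sqrt T}-\frac1T\Big)>0 .$$

Their ratio is below 2, and it approaches 2 when $\beta=1/T$ and $T$ is large. Task weights cannot help the SOSlasso at equal sample sizes, since they replace $\theta_{jt}$ by $\gamma_t/\|\gamma\|$, whose maximum is at least $1/\sqrt T$.

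The choice $\alpha=1$ made in [1] is optimal when $p/k=B^4$. Table 1 evaluates the thresholds in that case.

| Subjects $T$ | 2 | 6 | 20 | 100 |
|---|---|---|---|---|
| Best SOSlasso | 0.729 | 0.496 | 0.374 | 0.303 |
| $h_\circ$ (optimal) | 0.625 | 0.375 | 0.288 | 0.258 |

*Table 1: Limiting values of $n/n_{\rm lasso}$ for $\beta=1/4$, computed from (2) and (3). The oracle value is 0.25.*

The SOSlasso needs twenty subjects to reach the per-subject sample size that $h_\circ$ reaches with six.

### 5.2 Other Notions of Similarity

*Partial sharing.* Suppose two tasks use the same uniform feature with probability $\rho$, and independent uniform features otherwise. At equal sample sizes, (1) gives $n=(2-\rho)kL$. Jalali, Ravikumar and Sanghavi [7] obtained the constant $2-\rho$ for signed support recovery by their dirty model. For exact recovery, no convex penalty has a smaller constant.

*Dependence without pairwise similarity.* Let $I_1,I_2$ be independent and uniform on $\mathbb Z_m$, and let $I_3=I_1+I_2$. Any two tasks have independent supports. Nevertheless, the weighted norm $f_P$ recovers all three at $n=\tfrac43kL$, compared with $2kL$ for separate recovery.

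## 6 Conclusions and Extensions

In the sparse limit, convex multitask recovery costs two Gaussian measurements per nat of support entropy, and this cost can be divided among the tasks exactly as in distributed source coding. For equally strong, equally sampled tasks, the SOSlasso misses the limit by a factor of up to two. A reverse Huber group cost removes the loss.

The results are first order asymptotics for fixed $T$, independent Gaussian designs, and one feature per task in each region. The lower bound concerns convex penalties only; exhaustive search needs fewer noiseless measurements. In general, the optimal task weights depend on the magnitudes. Estimating those weights efficiently and treating correlated voxels remain open.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

We use Gordon's inequality [15] in the following form. Let $X,Y$ be continuous centered Gaussian processes on a product of two compact sets. Suppose $\mathbb EX_{ab}X_{a'b'}\ge\mathbb EY_{ab}Y_{a'b'}$, with equality when $a=a'$. Then, for every continuous deterministic $\psi$,

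$$\Pr\big(\min_a\max_b(X-\psi)\ge0\big)\ge\Pr\big(\min_a\max_b(Y-\psi)\ge0\big).$$

Take further independent standard Gaussians $\omega_t\in\mathbb R$ and $d_t\in\mathbb R^{n_t}$, and set

$$X=\sum_t\big(z_t^\top\Phi_t\Delta_t+\omega_t\|z_t\|\|\Delta_t\|\big),\qquad Y^\pm=\sum_t\big(\|\Delta_t\|\langle d_t,z_t\rangle\pm\|z_t\|\langle g_t,\Delta_t\rangle\big).$$

The difference of their covariances is

$$\sum_t\big(\|\Delta_t\|\|\Delta'_t\|-\langle\Delta_t,\Delta'_t\rangle\big)\big(\|z_t\|\|z'_t\|-\langle z_t,z'_t\rangle\big)\ge0 .$$

It vanishes if $\Delta=\Delta'$ or $z=z'$, so either variable may be the one minimized. Outside events of total probability $\delta(r)\to0$, we have $\omega_t\le r$ and $|\|d_t\|-\sqrt{n_t}|\le r$ for all $t$.

(a) Minimize over unit vectors $\Delta\in\mathcal C$, and maximize over $z$ with all $\|z_t\|=1$. Take $\psi=2r\sum_t\|\Delta_t\|$. When $U$ exists,

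$$\max_zY^-\ge\sum_t\big(\|d_t\|-\|g_t-U_t\|\big)\|\Delta_t\|\ge\psi .$$

The corresponding inequality for $X$, together with $\omega_t\le r$, implies (6).

(b) By intersecting with increasing balls, we may assume that $\mathcal D$ is compact. Minimize over unit vectors $z$, and maximize over $\Delta\in\mathcal D$. Take $\psi=r\sum_t\|z_t\|\|\Delta_t\|$.

The assumed $\Delta$ gives $Y^+\ge\psi$ for every $z$. The corresponding event for $X$, together with $\omega_t\le r$, gives $\max_{\Delta\in\mathcal D}z^\top\Phi\Delta\ge0$ for every $z$. Thus zero cannot be strictly separated from the compact convex set $\Phi\mathcal D$, and so belongs to it. ∎

### 7.2 Proof of Lemma 3.3

For any $A,D\subset[T]$,

$$\mathbb E\,e^{F_I(A\cup D)+F_I(A\cap D)-F_I(A)-F_I(D)}=\sum_{i_{A\cup D}}\frac{P(i_A)P(i_D)}{P(i_{A\cap D})}\le1,$$

where the sum runs over values of positive probability. The exponent therefore exceeds $\ell$ with probability at most $e^{-\ell}$.

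Passing from $F_I$ to $F_I^+$ lowers this exponent by $\ell\,|A\setminus D|\,|D\setminus A|$. This is at least $\ell$ unless the sets are nested, in which case the exponent is zero. Hence $F_I^+$ is submodular with probability at least $1-4^Te^{-\ell}$.

There are at most $e^{TL}$ tuples, so $\Pr(F_I([T])>TL+z)\le e^{-z}$. This proves that $I$ is regular w.h.p., and also that $\mathbb EF_I(A)^2=O(L^2)$. By Cauchy–Schwarz, irregular tuples contribute $o(L)$ to $\mathbb EF_I(A)=H(I_A)$. Finally, $0\le F_I^+-F_I\le T^2\ell=o(L)$. ∎
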